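# The Price of Noise in Eliciting Distortion Riskmetrics without a Finite Candidate Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy binary-choice questions are needed to elicit a distortion riskmetric that does not come from a finite list. Suppose that the agent's distortion function differs from a known reference by a $\lambda$-Lipschitz function, and that each answer is correct with probability at least $p\in(1/2,1)$. We prove that, at every fixed confidence level, the optimal number of questions for uniform accuracy $\varepsilon$ is
$$(1+o(1))\,\frac{\lambda}{4C_p}\,\frac{\log\log(1/\varepsilon)}{\varepsilon},$$
where $C_p$ is the capacity of the binary symmetric channel. By contrast, $O(1/\varepsilon)$ questions suffice if the answers are noiseless, or if they are noisy but the function lies exactly on a smallest $\varepsilon$-net. For spectral risk measures with bounded spectrum, the optimal error after $N$ noisy questions has order $(\log\log N/N)^2$. We also find the optimal order for every limit on the number of outcomes per lottery, and show that the same orders govern the construction of near-optimal decision rules.

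## 1. Introduction

An automated adviser has to learn a client's risk objective from choices, and some of those choices are mistakes. Distortion riskmetrics (Wang, Wang and Wei 2020) are a broad class of such objectives, containing Value-at-Risk (VaR), Expected Shortfall (ES) and many deviation measures. Cheng, Coache and Jaimungal (2023) elicit a spectral risk measure, together with a cost parameter, from $N$ error-free choices at rate $N^{-1/2}$ up to a logarithm. Zhang, Delage and Xu (2026) shrink a set of value and distortion functions by polyhedral cuts, and Chen and Liu (2026) estimate a utility function under logit errors. Liu, Liu and Wei (2026) treat general distortion riskmetrics and assume only that each answer is correct with probability at least some $p>1/2$. They prove that their posterior converges exponentially fast when the true distortion function belongs to a finite candidate set.

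The last paper regards its candidates as representatives of nearby preferences, and it studies agents outside the list by simulation. This raises a question: *is an agent who is close to a candidate as easy to elicit under noise as an agent who equals one?* On a finite list, noise multiplies the optimal number of questions by a constant. One might expect the same for a continuum, with the list replaced by an $\varepsilon$-net.

The literature on noisy search does not settle this. One real number can be located at channel capacity (Horstein 1963, Burnashev and Zigangirov 1974). For $k$ real numbers at fixed accuracy, counting gives a lower bound of order $k$. Repetition, or the halfspace method of Chen, Hassani and Karbasi (2017), loses a logarithmic factor. That loss is necessary if each question concerns one coordinate (Feige et al. 1994). A lottery with many outcomes, however, can test any linear combination of coordinates.

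In this paper, we show that the answer is no, and we compute the extra cost. The main step is a sharp threshold for a basic search problem. Estimating all coordinates of a point of $[-1,1]^k$ to any fixed accuracy $r<1$, from adaptive halfspace questions with noisy answers, takes
$$(1+o(1))\,\frac{k\log\log k}{2C_p}$$
questions. We know of no earlier superlinear lower bound for this problem.

The closest analogue is the $\Theta(k\log\log k)$ cost of collecting $k$ bits in a noisy broadcast network (Gallager 1988, Goyal, Kindler and Saks 2008). Our upper bound borrows Gallager's idea of checking blocks of logarithmic size. The lower bound needs a different argument, because a *Boolean* vector can be recovered from $O(k)$ noisy halfspace questions.

The paper makes three contributions. (i) We find the optimal number of questions, with its leading constant, for a Lipschitz neighborhood of any normalized distortion function, monotone or not. (ii) We find the optimal order for spectral risk measures with bounded spectrum. (iii) For both classes we determine the cost of keeping questions simple. With at most $s$ outcomes per lottery, noise multiplies the number of questions by a factor of order
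$$\log\log(1/\varepsilon)+s^{-1}\log(1/\varepsilon).$$

Section 2 fixes notation. Section 3 gives the algorithm, the lower bounds and the main result, Theorem 1. Section 4 passes from elicitation to optimization, and Section 5 concludes.

## 2. Notation and Preliminaries

We work on an atomless probability space. Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants. The letter $K$ denotes constants that may change from line to line. Let $\mathcal H$ be the set of functions $h:[0,1]\to\mathbb R$ of bounded variation with $h(0)=0$.

**Definition 1** (Wang, Wang and Wei 2020). For $h\in\mathcal H$, the *distortion riskmetric* of a bounded loss $X$ is
$$\rho_h(X)=\int_{-\infty}^0\big(h(\mathbb P(X\ge x))-h(1)\big)\,dx+\int_0^\infty h(\mathbb P(X\ge x))\,dx .$$

Since $\rho_h(X)$ is linear in $h$, a comparison of two losses is a linear test on $h$. The next lemma includes a converse.

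**Lemma 1.** (i) If $X$ takes at most $s$ values, then $\rho_h(X)$ depends on $h$ only through its values at $s$ or fewer points determined by $X$.

(ii) Let $t_0\in(0,1]$ and $\ell(h)=\sum_{i=1}^m c_ih(t_i)-b$. There are losses $X,Y$, each taking at most $m+2$ values in $[0,|b|+\sum_{i=1}^m|c_i|]$, such that $\rho_h(X)-\rho_h(Y)=\ell(h)$ whenever $h(t_0)=1$.

*Proof of Lemma 1.* If $X$ has values $x_1<\dots<x_s$, then
$$\rho_h(X)=x_1h(1)+\sum_{i=2}^s(x_i-x_{i-1})\,h(\mathbb P(X\ge x_i)).$$
This proves (i). For (ii), put $c_0=-b$, let $U$ be uniform on $[0,1]$, and set
$$X=\sum_{i=0}^mc_i^+\mathbf 1_{\{U\le t_i\}},\qquad Y=\sum_{i=0}^mc_i^-\mathbf 1_{\{U\le t_i\}}.$$
The events are nested, so each loss has at most $m+2$ values. The first formula gives $\rho_h(X)=\sum_i c_i^+h(t_i)$ and $\rho_h(Y)=\sum_i c_i^-h(t_i)$. ∎

We refer to presenting this pair as *asking for the sign of* $\ell(h)$.

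## 3. Noise-Robust Elicitation over a Continuum

### 3.1. Setup

Choices cannot reveal the scale of $h$, so we normalize it at a point $t_0\in(0,1]$. Fix a known $h_0\in\mathcal H$ with $h_0(t_0)=1$ and a number $\lambda>0$. Our first class is
$$\mathcal L=\{h\in\mathcal H:\ h(t_0)=1,\ h-h_0\text{ is }\lambda\text{-Lipschitz}\}.$$
For $\lambda>1$ and $t_0=1$, our second class is
$$\mathcal S=\{h\in\mathcal H:\ h(1)=1,\ h\text{ is nondecreasing, concave and }\lambda\text{-Lipschitz}\}.$$

**Example 1.** Each candidate in the experiments of Liu, Liu and Wei (2026) can serve as $h_0$. One takes $t_0=1$ for VaR, ES, Range VaR and GlueVaR, and $t_0=1/2$ for the range, the inter-quantile range and the inter-ES range. The class $\mathcal L$ then describes individual departures from that type. The class $\mathcal S$ consists of the spectral risk measures whose spectrum is bounded by $\lambda$.

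### 3.2. The Agent's Answers and the Number of Questions

A question is a pair of bounded losses. We use the general decision-making model of Liu, Liu and Wei (2026). Given the whole past and the current question, the agent selects the option with smaller $\rho_h$ with probability at least $p$. Here $p\in(1/2,1]$ is known, and behavior at ties is arbitrary.

Our upper bounds hold for all such agents. Our lower bounds use only the *symmetric agent*, who breaks ties in a fixed way and then reverses each answer independently with probability $1-p$. For $p<1$, put
$$C_p=p\log(2p)+(1-p)\log(2-2p),\qquad \kappa=\log\frac p{1-p}.$$

**Definition 2.** Fix $\delta\in(0,1)$. Let $\mathcal G$ be a class of distortion functions and $s\in\{3,4,\dots,\infty\}$. Consider adaptive, possibly randomized learners whose losses take at most $s$ values, with no restriction if $s=\infty$. We denote by $N_p(\mathcal G,\varepsilon,s)$ the least $N$ such that some learner asks at most $N$ questions and returns a function $\hat h$ with
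$$\mathbb P(\|\hat h-h\|_\infty\le\varepsilon)\ge1-\delta$$
for every $h\in\mathcal G$ and every agent as above.

The quantities $p,\delta,\lambda,h_0,t_0$ are fixed throughout, and constants may depend on them. No constant depends on $s$.

### 3.3. Estimation Method

We first decide which values of $h$ to measure, and then how to measure them under noise.

A *reading* is a functional $\ell(h)=c\,h(t)-b$. A *report* for it is a real number $y$, which is *valid* if $|y-\ell(h)|\le1$. A *$(k,B)$-plan* for $(\mathcal G,\varepsilon)$ selects $k$ readings, each as a function of the earlier reports, and then returns some $\hat h\in\mathcal H$. For every $h\in\mathcal G$ it must satisfy two conditions:

- A reading has absolute value at most $B$ whenever the earlier reports are valid.
- If all reports are valid, then $\|\hat h-h\|_\infty\le\varepsilon$.

A plan can always be lengthened by zero readings. The plans below are versions of standard interpolation schemes; for adaptive approximation of convex functions see Rote (1992).

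**Proposition 1.** Let $\varepsilon\in(0,1)$.

(i) For each $\alpha\in(0,1)$, there is a $(k,2/\alpha)$-plan for $(\mathcal L,\varepsilon)$ with $k=\lceil\lambda/(2(1-\alpha)\varepsilon)\rceil$.

(ii) There is a $(k,2)$-plan for $(\mathcal S,\varepsilon)$ with $k=O(\varepsilon^{-1/2})$.

*Proof of Proposition 1.* (i) Let $g=h-h_0$ and $\hat g_0=0$. The $j$th reading is $(g(j/k)-\hat g_{j-1})/(\alpha\varepsilon)$. After the report $y_j$, set $\hat g_j=\hat g_{j-1}+\alpha\varepsilon y_j$.

Validity means that $|\hat g_j-g(j/k)|\le\alpha\varepsilon$. The next reading then has absolute value at most $1+\lambda/(k\alpha\varepsilon)\le2/\alpha$. Return $h_0$ plus the linear interpolant of the $\hat g_j$. Its error is at most $\lambda/(2k)+\alpha\varepsilon\le\varepsilon$.

(ii) For a dyadic interval $I=[u,v]$ with midpoint $w$, put
$$c_I=h(w)-\tfrac12\big(h(u)+h(v)\big)\ge0 .$$
Let $G$ be $h$ minus its chord over $I$. By concavity, on each half of $I$ the function $G$ lies below the extension of its chord over the other half. Hence $0\le G\le2c_I$ on $I$, and $G\le\frac32c_I$ at the midpoints of the halves. It follows that $c_{I'}\le c_I$ for either half $I'$.

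Also, $c_I$ is $|I|/4$ times the difference between the average slopes of $h$ on the two halves. The slopes decrease and lie in $[0,\lambda]$, so
$$\sum_{|I|=2^{-j}}c_I\le\lambda2^{-j}.\tag{1}$$

Put $e=\varepsilon/11$. We process an interval $I$ given estimates of its endpoint values within $e$ and a bound $D\ge c_I$. We begin with $I=[0,1]$ and $D=1$.

If $h(w)$ is known to be within $\Delta$ of $b$, the reading $2(h(w)-b)/\Delta$ lies in $[-2,2]$, and a valid report halves the uncertainty. We may start with $\Delta=D+e$. So $\lceil\log_2(1+D/e)\rceil$ readings give $h(w)$ within $e$, and hence an estimate $\hat c_I$ within $2e$ of $c_I$. There are two cases.

- If $\hat c_I\le3e$, use the estimated chord on $I$. Its error is at most $2c_I+e\le11e$.
- Otherwise $c_I>e$. Process both halves with $D=\hat c_I+2e$, which lies in $[c_I,5c_I]$.

While the reports are valid, the number of readings is at most $K\log(1/e)+K\sum_I\log(1+c_I/e)$. Put $A=\sqrt{\lambda/e}$. By (1) and Jensen's inequality,
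$$\sum_I\log(1+c_I/e)\le\sum_{j\ge0}2^j\log(1+A^24^{-j})=O(A),$$
as one sees by splitting the sum at $2^j=A$. Pad or truncate the procedure to the resulting length $O(\varepsilon^{-1/2})$. ∎

A single reading is measured by the bisection rule of Horstein (1963). We include a proof that allows the error probabilities to vary.

**Lemma 2.** Let $z\in[-B,B]$, and suppose that the learner can ask for the sign of $z-b$ for any $b$. For all $n$ larger than a constant depending only on $p<1$, it can estimate $z$ within
$$\eta_n=(2B+1)\exp(-nC_p+n^{2/3})$$
with probability at least $1-n^{-2}$, using $n+O(\log^2n)$ questions.

*Proof of Lemma 2.* Draw $U$ uniformly from $[0,1]$ and start from the uniform density on $[-B-U,B+1-U]$. In each of $n$ rounds, compare $z$ with the median of the current density. Multiply the density by $2p$ on the side indicated and by $2-2p$ on the other side. The result is again a probability density. The possible medians form a fixed finite set shifted by $-U$, so ties have probability zero.

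Each increment of the log-density at $z$ lies in an interval of length $\kappa$ and has conditional mean at least $C_p$. By the Azuma–Hoeffding inequality, the final density at $z$ is at least $1/\eta_n$, except with probability $\exp(-2n^{1/3}/\kappa^2)$.

The medians divide the initial interval into at most $n+1$ cells, and the final density is constant on each. So the cell containing $z$ then has length at most $\eta_n$. Find this cell by binary search, deciding each comparison by a majority of $K\log n$ answers. For suitable $K$, the search fails with probability at most $n^{-2}/2$. ∎

A *routine of type $(m,T,\eta,\phi)$* produces the next $m$ reports of a plan, called a *segment*, using at most $T$ questions. If the earlier reports are valid, then with conditional probability at least $1-\phi$ the vector of its $m$ errors has Euclidean norm at most $\eta$.

**Lemma 3.** Suppose we have a routine of type $(m,T,\eta,\phi)$ with $100\eta\le1$ and $\phi\le1/2$, and let $q\ge1$ be an integer. We can produce $q$ consecutive segments using at most
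$$T'=(1+\sqrt\phi)\,q\,\big(T+K\log(q/\phi)\big)$$
questions. Starting from valid reports, all of them have Euclidean error less than $100\eta$ with probability at least $1-6\sqrt\phi$. Each additional question involves at most $m$ readings. In particular, we obtain a routine of type $(qm,T',100\eta\sqrt q,6\sqrt\phi)$.

*Proof of Lemma 3.* We first construct a check for a segment with errors $e_i=\ell_i(h)-y_i$. In one trial, draw a standard Gaussian vector $\zeta\in\mathbb R^m$. Ask for the signs of $\langle\zeta,e\rangle-10\eta$ and $-\langle\zeta,e\rangle-10\eta$, as Lemma 1 permits. Repeat each question a constant number of times, so that its majority answer is wrong with probability at most $0.05$. Raise an alarm if either majority is positive.

Since $\langle\zeta,e\rangle$ is Gaussian with variance $\|e\|^2$, the conditional alarm probability is at most $0.11$ if $\|e\|\le\eta$. It is at least $0.82$ if $\|e\|\ge100\eta$. Reject the segment if most of $K\log(q/\phi)$ trials raise an alarm. By the Azuma–Hoeffding inequality, the check errs with probability at most $\phi/q$ in each of these two cases.

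Now run the routine and check its segment. Keep the segment if it is accepted; otherwise discard it and try again. Stop after $q$ acceptances or $\lfloor(1+\sqrt\phi)q\rfloor$ attempts, and fill any missing reports arbitrarily.

The probability of ever accepting a segment with error at least $100\eta$ is at most $2\phi$. Until that happens, every attempt starts from valid reports and is rejected with conditional probability at most $2\phi$. The expected number of these rejections is at most $4q\phi$. To run out of attempts we need more than $q\sqrt\phi$ of them, which has probability at most $4\sqrt\phi$ by Markov's inequality. Finally, $2\phi+4\sqrt\phi\le6\sqrt\phi$. ∎

> **Algorithm 1** (Executing a $(k,B)$-plan under noise)
>
> 1. Let $n$ be the least positive integer with $\eta_n\le10^{-6}(2\log k)^{-1/2}$. Put $d=n\lceil(\log k)/n\rceil$.
> 2. Produce single reports by Lemma 2.
> 3. Form groups of $n$ reports by Lemma 3 with $q=n$.
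> 4. Form blocks of $d$ reports from these groups by Lemma 3 with $q=d/n$.
> 5. Produce all reports from these blocks by Lemma 3 with $q=\lceil k/d\rceil$.

**Proposition 2.** Fix $B$ and $p<1$, and let $k\to\infty$. With probability $1-o(1)$, valid reports for all readings of a $(k,B)$-plan can be obtained in either of the following ways:

(i) using $(1+o(1))\,k\log\log k/(2C_p)$ questions whose losses have at most $(1+o(1))\log k$ values;

(ii) for any $s\ge3$, using $O(k\log\log k+s^{-1}k\log k)$ questions whose losses have at most $s$ values.

*Proof of Proposition 2.* In Algorithm 1,
$$n=(1+o(1))\frac{\log\log k}{2C_p},\qquad d=(1+o(1))\log k .$$
Lemmas 2 and 3 give routines of the following types.

| Step | $m$ | $T$ | $\eta$ | $\phi$ |
|---|---|---|---|---|
| 2 | $1$ | $(1+o(1))n$ | $\eta_n$ | $n^{-2}$ |
| 3 | $n$ | $(1+o(1))n^2$ | $10^2\eta_n\sqrt n$ | $6/n$ |
| 4 | $d$ | $(1+o(1))nd$ | $10^4\eta_n\sqrt d$ | $6\sqrt{6/n}$ |

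Indeed, one check costs $O(\log n)=o(n)$ questions in Step 3 and $O(\log d)=o(n^2)$ in Step 4. In Step 5 it costs $O(\log k)=o(nd)$. The total is therefore $(1+o(1))nk$.

For large $k$ we have $10^6\eta_n\sqrt d\le1$. So Lemma 3 applies at every step, and all final reports are valid with probability $1-O(n^{-1/4})$. Each question involves at most $d$ readings, so its losses have at most $d+2$ values. This proves (i).

For (ii), keep $n$ and put $d=\min\{s-2,\lceil\log k\rceil\}$. Apply Lemma 3 twice to the routine of Lemma 2, first with $q=d$ and then with $q=\lceil k/d\rceil$. The failure probability is $O(n^{-1/2})$, and the number of questions is $O\big((k/d)(nd+\log k)\big)$. ∎

### 3.4. Limits on Distinguishing Nearby Preferences

In the *cube problem* with accuracy $r\in(0,1)$, a point $x\in[-1,1]^k$ is unknown. The learner adaptively asks whether $\langle a,x\rangle>b$, and each answer is reversed independently with probability $1-p$. The learner succeeds if its output satisfies $\|\hat x-x\|_\infty\le r$. Reading the coordinates of $x/r$ by Algorithm 1 solves this problem with $(1+o(1))k\log\log k/(2C_p)$ questions. We now show that this is optimal.

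The idea is to record, in a matrix, how close the question hyperplanes pass to $x$. This matrix is a randomized version of the barrier Hessian that defines the ellipsoid of Dikin (1967). Channel capacity limits its determinant. With too few questions, there are then order $k$ directions in which $x$ can be moved a fixed distance while its posterior density drops by a factor of only $k^{o(1)}$.

We need one elementary inequality.

**Lemma 4.** If $J\subset[0,1]$ is an interval of length $\beta>0$, then for every real $z$,
$$\frac1\beta\int_J\big(\log|1+uz|-uz\big)\,du\ge-\frac{18}\beta z^2 .$$

*Proof of Lemma 4.* If $|z|\le1/2$, use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. If $|z|>1/2$, then $|uz|\le2z^2$ and
$$\int_J\log|1+uz|\,du\ge\frac1{|z|}\int_{-1}^1\log|y|\,dy=-\frac2{|z|}\ge-16z^2 .\qquad∎$$

**Proposition 3.** Fix $p\in(1/2,1)$, $r\in(0,1)$ and $\alpha\in(0,1/8)$. Consider learners for the cube problem that ask at most
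$$N=\Big\lfloor(1-8\alpha)\frac{k\log\log k}{2C_p}\Big\rfloor$$
questions. Their best worst-case success probability tends to zero as $k\to\infty$.

*Proof of Proposition 3.* Fix $\gamma>0$ and put $\beta=(1-r)/5$. Draw $x$ from the product density
$$f_0(x)\propto\prod_{j=1}^k(1-x_j^2)^M,\qquad x\in(-1,1)^k,$$
and write $d_j=1-|x_j|$. Choose $M\ge2$, independent of $k$, so that
$$\mathbb E\big[d_1^{-2}\mathbf 1_{\{|x_1|>\beta\}}\big]\le\gamma\alpha^3/16 .\tag{2}$$
This is possible because the left side is $O(\sqrt M(1-\beta^2)^{M-2})$. Note also that $\mathbb E d_1^{-2}<\infty$. In this proof, constants may depend on $p,r,\alpha,\gamma$, but not on the learner.

We show that the average success probability is at most $\gamma+o(1)$. We may assume that exactly $N$ questions $(a_n,b_n)$ are asked. We may also assume that every $a_n\ne0$, since answers to questions with $a_n=0$ can be simulated. Conditioning on its random choices, we may then assume that the learner is deterministic. The margins
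$$m_n=m_n(x)=\langle a_n,x\rangle-b_n$$
are almost surely nonzero.

Let $\xi_1,\dots,\xi_N$ have density $\xi e^{-\xi}$ on $(0,\infty)$, independently of each other and of everything else. Thus $\mathbb E\xi_n=2$ and $\mathbb E\xi_n^{-1}=1$. Define
$$\tau_n=\frac{\xi_n}{m_n^2},\qquad\Lambda=\mathrm{Id}+\sum_{n=1}^N\tau_na_na_n^{\top}.$$
The *record* consists of all the answers and all the $\tau_n$. It determines the questions, the output $\hat x$ and the matrix $\Lambda$.

**Step 1: The determinant of $\Lambda$.** We claim that, with probability $1-o(1)$,
$$\log\det\Lambda\le(1-4\alpha)\,k\log\log k .\tag{3}$$
We change measure, as in proofs of the strong converse to the coding theorem (Wolfowitz 1957). Let $\mathbb Q$ be the law under which the answers are fair coin tosses independent of $(x,\xi)$. Under $\mathbb Q$, the questions are independent of $(x,\xi)$.

Put $\theta=(1-4\alpha)/2$. For $S\subset\{1,\dots,N\}$, let $G_S$ be the Gram determinant of $(a_n)_{n\in S}$, with $G_\emptyset=1$. The Cauchy–Binet formula gives $\det\Lambda=\sum_{|S|\le k}G_S\prod_{n\in S}\tau_n$. Since $0<\theta<1$,
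$$(\det\Lambda)^\theta\le\sum_{|S|\le k}G_S^\theta\prod_{n\in S}\xi_n^\theta\,|m_n|^{-2\theta}.\tag{4}$$

Fix the questions and a set $S$ with $G_S>0$. For $n\in S$, let $\sigma_n$ be the distance from $a_n$ to the span of the earlier vectors in $S$. Then $G_S=\prod_{n\in S}\sigma_n^2$.

Suppose for a moment that $x$ is standard Gaussian. Given the earlier margins in $S$, the ratio $m_n/\sigma_n$ is Gaussian with variance one. Its density is at most one, and $2\theta<1$. Hence the conditional mean of $|m_n/\sigma_n|^{-2\theta}$ is at most
$$A:=1+\int_{-1}^1|y|^{-2\theta}\,dy<\infty .$$
By successive conditioning and $\mathbb E\xi_n^\theta\le2$, each term of (4) has mean at most $(2A)^k$.

The density $f_0$ is at most $K^k$ times the standard Gaussian density. For large $k$ we have $N\ge k$, so (4) has at most $(eN/k)^k$ terms. Therefore
$$\mathbb E_{\mathbb Q}(\det\Lambda)^\theta\le(KN/k)^k=\exp\big(o(k\log\log k)\big).$$

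Under the true law $\mathbb P$, the variable $\log(d\mathbb P/d\mathbb Q)$ is a sum of $N$ independent terms. Each equals $\log(2p)$ for a correct answer and $\log(2-2p)$ for a wrong one. By Chebyshev's inequality, the sum exceeds $NC_p+k$ with probability $O(N/k^2)=o(1)$. Markov's inequality under $\mathbb Q$ now gives
$$\mathbb P\big((3)\text{ fails}\big)\le o(1)+\exp\Big(NC_p+k-\big(\theta(1-4\alpha)-o(1)\big)k\log\log k\Big).$$
We have $\theta(1-4\alpha)=\frac{1-8\alpha}2+8\alpha^2$ and $NC_p\le\frac{1-8\alpha}2k\log\log k$. So the right side tends to zero, which proves the claim.

**Step 2: Directions determined by the record.** Put $R=(\log k)^{1-2\alpha}$. Let $\Pi$ be the orthogonal projection onto the eigenspaces of $\Lambda$ with eigenvalue at most $R$, and let
$$\mathcal I=\{i:\Pi_{ii}\ge\alpha\}.$$
All eigenvalues of $\Lambda$ are at least one. On the event (3), at most $\frac{1-4\alpha}{1-2\alpha}k\le(1-2\alpha)k$ of them exceed $R$. Then $2\alpha k\le\operatorname{tr}\Pi\le|\mathcal I|+\alpha k$. Hence
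$$\mathbb P(|\mathcal I|\ge\alpha k)=1-o(1).\tag{5}$$

For $i\in\mathcal I$, let $j(i)$ be the first coordinate at which the column $\Pi e_i$ has largest absolute value. Define
$$v_i=\pm\,\Pi e_i/\|\Pi e_i\|_\infty,$$
with the sign chosen so that $v_{i,j(i)}\,\hat x_{j(i)}\le0$. Since $\|\Pi e_i\|_\infty\ge\alpha$,
$$\|v_i\|_\infty=|v_{i,j(i)}|=1,\qquad\|v_i\|\le1/\alpha .\tag{6}$$
Each row of $\Pi$ has norm at most one, so for every $j$,
$$|\{i\in\mathcal I:j(i)=j\}|\le\alpha^{-2}.\tag{7}$$

**Step 3: The posterior along a direction.** Let $\mathrm{err}(x)$ be the number of recorded answers that are wrong for $x$. Given $x$ and the answers, $\tau_n$ has density $m_n^4\tau e^{-\tau m_n^2}$. So the density of $x$ given the record is
$$f(x)\propto f_0(x)\,e^{-\kappa\,\mathrm{err}(x)}\prod_{n=1}^Nm_n(x)^4\,e^{-\tau_nm_n(x)^2}.$$
With the record fixed, regard $\xi_n=\tau_nm_n(x)^2$ as a function of $x$. Define
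$$W=\nabla\log f_0(x)+\sum_n(4-2\xi_n)\frac{a_n}{m_n}$$
and the quadratic form
$$\mathcal E(v)=\sum_j\frac{v_j^2}{d_j^2}+\sum_n(1+\xi_n)\frac{\langle a_n,v\rangle^2}{m_n^2}+\langle W,v\rangle^2 .$$

Let $J=[r+2\beta,r+3\beta]$. We claim that if $x+uv\in(-1,1)^k$ for all $u\in J$, then
$$\frac1\beta\int_Jf(x+uv)\,du\ge f(x)\,e^{-1-K\mathcal E(v)}.\tag{8}$$
Put $z_n=\langle a_n,v\rangle/m_n$ and $z_j^\pm=\pm v_j/(1\pm x_j)$. For $u\in J$, the correct answer to question $n$ can differ at $x$ and at $x+uv$ only if $|z_n|\ge1$. Thus $\mathrm{err}(x+uv)-\mathrm{err}(x)\le\sum_nz_n^2$, and
$$\log\frac{f(x+uv)}{f(x)}\ge M\sum_{j,\pm}\log(1+uz_j^\pm)+\sum_n\Big(4\log|1+uz_n|-2u\xi_nz_n-(\xi_n+\kappa)z_n^2\Big).$$
Average over $u\in J$ and apply Lemma 4 to each logarithm. The terms linear in $u$ add up to $u\langle W,v\rangle$, which is at least $-1-\langle W,v\rangle^2$. Since $|z_j^\pm|\le|v_j|/d_j$, the other terms add up to at least $-K\mathcal E(v)$. Jensen's inequality gives (8).

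**Step 4: Many directions are good.** Call $i\in\mathcal I$ *good* if
$$\mathcal E(v_i)\le(\log k)^{1-\alpha}\qquad\text{and}\qquad\Gamma_i:=\sum_{j:|x_j|>\beta}\frac{v_{i,j}^2}{d_j^2}\le\frac14 .$$

Let $H$ be the matrix with columns $\sqrt{\tau_n}\,\Pi a_n$. Since $HH^\top=\Pi(\Lambda-\mathrm{Id})\Pi$, the operator norm of $H$ is at most $\sqrt R$. Using $\tau_nm_n^2=\xi_n$, we obtain
$$\frac{\|\Pi a_n\|^2}{m_n^2}\le\frac R{\xi_n},\qquad\Big\|\Pi\sum_n(4-2\xi_n)\frac{a_n}{m_n}\Big\|^2\le R\sum_n\frac{(4-2\xi_n)^2}{\xi_n}.$$
Also $|\partial_j\log f_0(x)|\le M/d_j$. For any vector $w$ we have $\sum_{i\in\mathcal I}\langle w,v_i\rangle^2\le\alpha^{-2}\|\Pi w\|^2$. Applying this to each term of $\mathcal E$ gives
$$\alpha^2\sum_{i\in\mathcal I}\mathcal E(v_i)\le(1+2M^2)\sum_jd_j^{-2}+R\sum_n\frac{1+\xi_n+2(4-2\xi_n)^2}{\xi_n}.$$
The right side has mean $O(k+RN)=o\big(k(\log k)^{1-\alpha}\big)$. So the expected number of indices that violate the first condition is $o(k)$. With probability $1-o(1)$, there are at most $\alpha k/4$ of them.

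In the same way,
$$\sum_{i\in\mathcal I}\Gamma_i\le\alpha^{-2}\sum_jd_j^{-2}\mathbf 1_{\{|x_j|>\beta\}}.$$
By (2), the expected number of indices that violate the second condition is at most $\gamma\alpha k/4$. With probability at least $1-\gamma$, there are at most $\alpha k/4$ of them.

Let $Z$ be the number of good indices. Together with (5), these bounds give
$$\mathbb P(Z\ge\alpha k/2)\ge1-\gamma-o(1).\tag{9}$$

**Step 5: Counting the shifted points.** Let $i$ be good and $u\in J$. If $|x_j|>\beta$, then $|v_{i,j}|\le d_j/2$. If $|x_j|\le\beta$, then $|x_j+uv_{i,j}|\le r+4\beta<1$. Hence $x+uv_i\in(-1,1)^k$, and (8) applies to $v_i$.

Moreover, $|v_{i,j(i)}|=1$ forces $|x_{j(i)}|\le\beta$. By the choice of sign in Step 2,
$$|(x+uv_i-\hat x)_{j(i)}|\ge u-\beta\ge r+\beta .\tag{10}$$

Fix the record. Let $D=\{x:\|x-\hat x\|_\infty\le r\}$, and let $D_i$ be the set of $x\in D$ with $f(x)>0$ at which $i$ is good. We claim that, for fixed $u\in J$, a point $y$ belongs to at most $\alpha^{-4}\beta^{-2}$ of the sets $D_i+uv_i$.

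Indeed, suppose that $y\in D_i+uv_i$. Any coordinate with $|y_j-\hat x_j|\ge r+\beta$ must have $|v_{i,j}|\ge\beta$. By (6), there are at most $(\alpha\beta)^{-2}$ such coordinates. If $y\in D_{i'}+uv_{i'}$, then $j(i')$ is one of them by (10). The claim now follows from (7).

Since $f$ integrates to one, the claim and (8) give
$$\alpha^{-4}\beta^{-2}\ge\frac1\beta\int_J\sum_{i\in\mathcal I}\int_{D_i}f(x+uv_i)\,dx\,du\ge e^{-1-K(\log k)^{1-\alpha}}\sum_{i\in\mathcal I}\int_{D_i}f(x)\,dx .$$
The last sum is the conditional mean of $Z\mathbf 1_{\{x\in D\}}$ given the record. Thus $\mathbb E[Z\mathbf 1_{\{x\in D\}}]\le k^{o(1)}$. By (9),
$$\mathbb P(x\in D)\le\mathbb P(Z<\alpha k/2)+\frac2{\alpha k}\,\mathbb E[Z\mathbf 1_{\{x\in D\}}]\le\gamma+o(1).$$
Since $\gamma$ was arbitrary, the proposition follows. ∎

Questions that involve few coordinates need more repetition. The following bound uses the familiar argument for noisy reading of bits (see Feige et al. 1994).

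**Lemma 5.** Suppose that a learner solves the cube problem with probability at least $1-\delta$ for every $x$, using $N$ questions. Suppose also that $p<1$ and that each vector $a$ has at most $w$ nonzero entries. Then
$$N\ge\frac k{2\kappa w}\log\frac{(1-\delta)k}2 .$$

*Proof of Lemma 5.* Draw $x$ uniformly from $\{-1,1\}^k$, and condition on the learner's random choices and the answers. At most one vertex is within distance $r$ of $\hat x$. At least $k/2$ coordinates occur in at most $2wN/k$ questions each. Changing the vertex in one such coordinate multiplies its likelihood by at least $e^{-2\kappa wN/k}$. Its posterior probability is therefore at most $(2/k)e^{2\kappa wN/k}$. This bound must be at least $1-\delta$. ∎

It remains to place cubes inside the two classes.

**Lemma 6.** Let $\varepsilon$ be sufficiently small. A learner as in Definition 2 yields a learner for the cube problem with the same number of questions and the same confidence, whose vectors $a$ have at most $4s$ nonzero entries. The parameters can be taken as follows:

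(i) for $\mathcal L$, any fixed $r\in(0,1)$ and $k=\lfloor r\lambda/(2\varepsilon)\rfloor-2$;

(ii) for $\mathcal S$, $r=1/2$ and $k=\lfloor\sqrt{c/(2\pi^2\varepsilon)}\rfloor$, where $c=\min\{1,\lambda-1\}$.

*Proof of Lemma 6.* (i) Put $m=k+2$. At any point, at most two of the hat functions $(1-|mt-j|)^+$, $j=1,\dots,m$, are nonzero. Choose $k$ of them that vanish at $t_0$, call them $g_1,\dots,g_k$, and set
$$h_x=h_0+\frac\lambda{2m}\sum_{j=1}^kx_jg_j .$$
Then $h_x\in\mathcal L$ for every $x\in[-1,1]^k$. An estimate of $h_x$ within $\varepsilon$, evaluated at the peaks, gives each $x_j$ within $2m\varepsilon/\lambda\le r$.

(ii) For $t\in[(j-1)/k,j/k]$, set
$$h_x(t)=t+ct(1-t)+\frac{c\,x_j}{\pi^2k^2}\sin^2(\pi kt).$$
This function is continuously differentiable, and $h_x''\le0$ on each piece. Its derivative decreases from $1+c\le\lambda$ to $1-c\ge0$. Hence $h_x\in\mathcal S$. Its values at the midpoints, known within $\varepsilon$, give each $x_j$ within $\pi^2k^2\varepsilon/c\le1/2$.

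In both cases $h_x$ is affine in $x$, so $\rho_{h_x}(X)-\rho_{h_x}(Y)=\langle a,x\rangle-b$ for known $a$ and $b$. The symmetric agent therefore answers exactly as in the cube problem. By Lemma 1(i), a question involves at most $2s$ values of $h_x$, and each value depends on at most two coordinates of $x$. ∎

### 3.5. Convergence Rate Analysis

Theorem 1 combines these bounds. Part (iii) is an elementary baseline, included to isolate the effect of noise.

**Theorem 1.** Fix $p\in(1/2,1)$ and $\delta\in(0,1)$, and let $\varepsilon\to0$. Write $k_\varepsilon=\varepsilon^{-1}$ if $\mathcal G=\mathcal L$, and $k_\varepsilon=\varepsilon^{-1/2}$ if $\mathcal G=\mathcal S$.

(i) For $s=\infty$, and more generally for $s\ge2\log(1/\varepsilon)$,
$$N_p(\mathcal L,\varepsilon,s)=(1+o(1))\,\frac\lambda{4C_p}\,\frac{\log\log(1/\varepsilon)}\varepsilon .$$

(ii) For both classes, uniformly in $3\le s\le\infty$,
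$$N_p(\mathcal G,\varepsilon,s)\asymp k_\varepsilon\Big(\log\log\frac1\varepsilon+\frac1s\log\frac1\varepsilon\Big).$$

(iii) With noiseless answers, $N_1(\mathcal G,\varepsilon,s)\asymp k_\varepsilon$ for both classes, uniformly in $3\le s\le\infty$.

*Proof of Theorem 1.* (i) Propositions 1(i) and 2(i) give, for every $\alpha\in(0,1)$,
$$N_p(\mathcal L,\varepsilon,s)\le(1+o(1))\,\frac\lambda{2(1-\alpha)\varepsilon}\cdot\frac{\log\log(1/\varepsilon)}{2C_p}.$$
Lemma 6(i) and Proposition 3 give, for every $r\in(0,1)$ and $\alpha\in(0,1/8)$,
$$N_p(\mathcal L,\varepsilon,s)\ge(1-8\alpha-o(1))\,\frac{r\lambda}{2\varepsilon}\cdot\frac{\log\log(1/\varepsilon)}{2C_p}.$$
Let $\alpha\downarrow0$ and $r\uparrow1$.

(ii) The upper bound follows from Propositions 1 and 2(ii). For the lower bound, Lemma 6 with $r=1/2$ gives a cube of dimension $k\asymp k_\varepsilon$. Proposition 3 gives the first term, and Lemma 5 with $w=4s$ gives the second. The larger of the two is at least half their sum.

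(iii) Without noise, ordinary bisection gives a valid report in at most $\lceil\log_2B\rceil$ questions, each using losses with at most three values. Proposition 1 then gives the upper bound.

For the lower bound, use Lemma 6 and draw $x$ uniformly from $\{-1,1\}^k$. A deterministic learner has at most $2^N$ outputs, and each is correct for at most one vertex. Averaging over the learner's random choices gives $2^{N-k}\ge1-\delta$. ∎

In terms of a budget of $N$ unrestricted questions, the best accuracy is
$$(1+o(1))\,\frac\lambda{4C_p}\,\frac{\log\log N}N\quad\text{on }\mathcal L,\qquad\text{and of order}\quad\Big(\frac{\log\log N}N\Big)^2\quad\text{on }\mathcal S .$$
The leading constant for $\mathcal L$ depends on neither $h_0$ nor $\delta$. It tends to $\lambda/(4\log2)$ as $p\uparrow1$, so any fixed positive error rate incurs the iterated logarithm. Part (ii) shows that the optimal order is attained exactly when lotteries may have at least of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ outcomes.

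**Remark 1.** The iterated logarithm disappears if the agent is exactly one of the candidates. Consider $L$ distinct functions with $h(t_0)=1$. A generic linear combination of finitely many of their values takes $L$ distinct values on them. Apply Lemma 2 to the rank of the true value, with $B=L$. This identifies the agent with $(1+o(1))\log L/C_p$ noisy questions as $L\to\infty$.

The class $\mathcal L$ contains an $\varepsilon$-net with $\log L=O(1/\varepsilon)$ (Kolmogorov and Tikhomirov 1959). An agent on this net is therefore identified with $O(1/\varepsilon)$ noisy questions. By Theorem 1, no such bound holds for agents who are only within $\varepsilon$ of the net, even if the error may be any fixed multiple of $\varepsilon$.

## 4. From Elicitation to Optimization

In an elicit-to-optimize framework, the questionnaire is taken once and its result guides later decisions. One might hope to avoid the price of noise by asking only for good decisions. We show that this does not change the order.

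A *menu* is a finite nonempty set of distributions of losses with values in $[0,1]$. For example, it may list the loss distributions of several policies conditional on a market regime. A *decision rule* $\mathcal D$ selects one element of each menu. Its regret under $h$ is
$$\sup_{\mathcal M}\Big(\rho_h(\mathcal D(\mathcal M))-\min_{X\in\mathcal M}\rho_h(X)\Big).$$

**Corollary 1.** For $\mathcal G\in\{\mathcal L,\mathcal S\}$, consider the least number of questions needed to return a decision rule with regret at most $\varepsilon$, with probability at least $1-\delta$. This number has the order in Theorem 1(ii) under noise, and the order in Theorem 1(iii) without noise.

*Proof of Corollary 1.* For $0\le X\le1$ we have $\rho_h(X)=\int_0^1h(\mathbb P(X\ge x))\,dx$. Hence $|\rho_h(X)-\rho_{\hat h}(X)|\le\|h-\hat h\|_\infty$. Eliciting to accuracy $\varepsilon/2$ and then minimizing $\rho_{\hat h}$ gives regret at most $\varepsilon$.

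Conversely, let $A=\sup_{h\in\mathcal G}\|h\|_\infty<\infty$. For $t\in[0,1]$ and $|b|\le A$, apply Lemma 1(ii) to $(h(t)-b)/(1+A)$. This gives a menu $\{X,Y\}$ whose risk difference equals that quantity.

A rule with regret at most $\varepsilon$ selects $Y$ if $b<h(t)-(1+A)\varepsilon$, and does not select $Y$ if $b>h(t)+(1+A)\varepsilon$. Let $\hat h(t)$ be the supremum of the rational $b\in[-A,A]$ for which it selects $Y$, or $-A$ if there is none. Then $\|\hat h-h\|_\infty\le(1+A)\varepsilon$, and no further question has been asked. The lower bounds of Theorem 1 apply. ∎

The corollary concerns rules that work for all later menus. A single menu known in advance may need fewer questions.

## 5. Conclusion

We have determined the cost of noisy answers when a distortion riskmetric is elicited from a Lipschitz or spectral class. On a finite list, noise costs a constant factor. On these classes it costs a factor of order $\log\log(1/\varepsilon)$, which rises to $\log(1/\varepsilon)$ if lotteries have a bounded number of outcomes. For Lipschitz neighborhoods, measuring each value slightly more precisely than required and checking many values with one question is optimal to leading order.

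The results are asymptotic, and the numerical constants in Algorithm 1 have not been tuned for short questionnaires. The upper bounds do not cover logit agents with bounded stakes, whose error probability approaches $1/2$ near indifference. The leading constant for spectral risk measures remains open.
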